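\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\title{A Short Proof of the Exact Task--Risk Bridge\\ for Time-Multiplexed Photonic Quantum Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-shot ridge risk of a time-multiplexed (TDM) photonic reservoir is fixed by finitely many statistics of its training windows, and under gate encoding these are values of the characteristic function.
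Zhang, Zhou, Jiang, Chen and Tang proved this by expanding the output moments three times: over tuples of optical paths, over gate harmonics and over Wick pairings.
We prove their theorem in full by expanding the output \emph{field} once and taking expectations last.
(i)~\emph{Task features}: the circuit enters the risk through four averages.
(ii)~\emph{Encoding}: the output field is a combination of fixed operators with coefficients in one finite dictionary $\cD$, so an observable of degree $k$ has dictionary $\cD^k$.
(iii)~\emph{Readout}: the square of that observable has degree $2k$, so its shot noise has dictionary $\cD^{2k}$, for Gaussian and non-Gaussian light alike.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reservoir computer passes a time series through an untrained dynamical system and fits a linear predictor to the response~\cite{jaeger}.
Delay loops provide such a system with little hardware~\cite{appeltant}, and the signal they carry can be quantum light~\cite{nokkala,garciabeni}.
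Zhang \emph{et al.}~\cite{zhang} asked what a linear-optical loop network can see of a forecasting task.
Their main result, the \emph{exact task--risk bridge}~\cite[Theorem~1]{zhang}, answers with a finite list of averages over the training windows.

Their proof is elementary, but its optical part consists of three separate calculations.
Polynomial dependence on the encoded data is obtained by writing each moment as a sum over tuples of paths~\cite[Theorem~3 and Appendix~A.2]{zhang}.
The frequencies of gate encoding come from a harmonic convolution, carried out for the normal and for the anomalous second moments.
The frequencies of the shot noise come from Wick's identity~\cite[Appendix~A.3]{zhang}.

We replace all three by one substitution, made before any expectation is taken:
\begin{equation}\label{eq:chain}
\underset{\cD}{\text{field}}
\ \longrightarrow\
\underset{\cD^k}{\text{observable of degree }k}
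\ \longrightarrow\
\underset{\cD^{2k}}{\text{its square}} .
\end{equation}
Under each operator stands a finite set of functions that spans its dependence on the data. The argument has three parts.
\begin{enumerate}
\item[(i)] \emph{Task features.} Finite expansions of the features and of their noise give the bridge by averaging (Theorem~\ref{thm:bridge}). This step is the one in~\cite{zhang}.
\item[(ii)] \emph{Encoding.} The first arrow gives both the polynomial dependence and the frequency set (Lemma~\ref{lem:field}). It uses no paths, and it treats creation operators, annihilation operators and loss modes alike.
\item[(iii)] \emph{Readout.} The second arrow gives the shot noise of homodyne, heterodyne and photon-number receivers without Gaussian moment identities (Proposition~\ref{prop:readout}).
\end{enumerate}
As in~\cite{zhang}, the risk is taken on the training distribution, and nothing is asserted about unseen data.
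The click approximants, risk floors and truncations of that paper are separate results and are not treated here.

\paragraph{Related work.}
The theorem and its setting are due to Zhang \emph{et al.}, and theirs is the only earlier proof we know.
For gate encoding they already expand the transfer matrix in harmonics; our dictionary is that expansion, made for every admitted gate and applied to operators.
The other ingredients are also known.
Frequencies of encoding gates add along a circuit, as shown by Gil Vidal and Theis~\cite{gilvidal} and Schuld \emph{et al.}~\cite{schuld}, and by Gan \emph{et al.}~\cite{gan} for Fock states in linear optics.
The linear Heisenberg evolution of the field is standard~\cite{weedbrook}.
B\"arligea \emph{et al.}~\cite{barligea} use the resulting conservation of degree, and products of operator expansions, to simulate circuits with non-Gaussian inputs.
The reduction of a finite-shot quadratic loss to a Gram matrix and an averaged noise covariance appears in Hu \emph{et al.}~\cite{hu}.
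A later study derives the readable functions of a different bosonic reservoir from moment recursions~\cite{snap}.
Our contribution is only the shorter route to the bridge.

The proof of the bridge is complete in Section~\ref{sec:bridge}. Appendix~\ref{app:proofs} proves two supplementary statements that it does not use.

\section{Setting}\label{sec:setting}

The model is the general one of~\cite[Section~2]{zhang}.

\subsection{TDM circuit and encoding sites}
A window of the series gives a drive $G\in(-1,1)^{L\times P}$ with components $G_\alpha$.
Unrolled in time, the circuit has finitely many modes and gates $g=1,\dots,K$.
Gate $g$ is a unitary matrix $U_g(G)$, equal to the identity outside the modes on which it acts, and the column of annihilation operators evolves as
\begin{equation}\label{eq:field}
a_{\rm out}=U_K(G)\cdots U_1(G)\,a_{\rm in}.
\end{equation}
The input state is a product over sources, each occupying one or more modes, and $\langle\cdot\rangle$ is the expectation in this state.
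A loss, including detector loss, is a beam splitter with a vacuum mode, which we count as one more source.

The network is \emph{admitted} if two conditions hold.
Each $U_g$ is affine in a finite vector $\phi_g(G)$ and its conjugate.
Each normally ordered moment of a source $s$, up to the highest order in use, is a polynomial in a finite vector $\psi_s(G)$ and its conjugate.
The entries of the $\phi_g$ and $\psi_s$, together with their conjugates, are the \emph{encoding features}.
They can be any functions of $G$, and a drive-independent gate or source has none.

\paragraph{Gate encoding.}
In this special case the sources are drive independent.
Every driven gate is a beam splitter of angle $\theta_g^0+\kappa G_\alpha$, with $\phi_g=e^{i\kappa G_\alpha}$, or a phase shift by $\kappa'G_\alpha$, with $\phi_g=e^{i\kappa'G_\alpha}$.
If $G_\alpha$ drives $B_\alpha$ beam splitters and $E_\alpha$ phase shifts, put
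\begin{equation}\label{eq:box}
\cW^{(k)}=\prod_\alpha\bigl\{n_1\kappa+n_2\kappa':\ n_1,n_2\in\mathbb Z,\ |n_1|\le kB_\alpha,\ |n_2|\le kE_\alpha\bigr\}.
\end{equation}

\subsection{Receivers}
A receiver has a real mean feature vector $z(G)$ and a single-shot noise covariance $\Omega(G)$.
It is \emph{moment-polynomial} if both are polynomials in normally ordered output moments.
For zero-mean light the covariance matrix is $V_{ij}=\frac12\langle r_ir_j+r_jr_i\rangle$, where $r$ lists the quadratures $a+a^\dagger$ and $i(a^\dagger-a)$ of the retained output modes.
The receiver is \emph{affine} if $z=h+HV$, with $h$ a fixed vector and $H$ a fixed linear map, and $\Omega$ is a polynomial of degree at most two in $V$.

\subsection{Learning task and finite-shot ridge readout}
A task is a finite set of training pairs $(G,y)$ with $y\in\R^q$. From $S$ shots on a window the receiver produces a random vector $Z$.

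\paragraph{Conditions.}
(C1) $\E$ averages over the training pairs and the shots.
(C2) $\E[Z\mid G]=z(G)$ and $\Cov(Z\mid G)=\Omega(G)/S$.
(C3) $Z-z(G)$ and $y$ are conditionally uncorrelated given $G$.
(C4) The prediction is $\hat y=\E y+W^\top D(Z-\E Z)$, where $W$ minimizes $\E\|y-\hat y\|^2+\lambda\|W\|_F^2$.
(C5) The penalty $\lambda\ge0$ is fixed, as is the standardizing matrix $D$, which deletes the coordinates with $\operatorname{Var}z_i=0$ and divides the others by $(\operatorname{Var}z_i)^{1/2}$.
(C6) For $\lambda=0$ we take the pseudo-inverse solution.

The \emph{risk} is $R=\E\|y-\hat y\|^2/q$, and $R_0=\E\|y-\E y\|^2/q$.

\section{The exact polynomial bridge}\label{sec:bridge}

We begin with the regression. By (C2) and (C3), the noise $Z-z$ is centered and uncorrelated with both $z$ and $y$. Hence
\[
A:=\Cov(DZ)=D\bigl(\Cov z+\E\Omega/S\bigr)D^\top,\qquad
C:=\Cov(DZ,y)=D\Cov(z,y).
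\]
With $^+$ denoting the pseudo-inverse, the ridge solution and its risk are
\begin{equation}\label{eq:risk}
W=(A+\lambda I)^+C,\qquad
R=R_0-\tfrac2q\tr(W^\top C)+\tfrac1q\tr(W^\top AW).
\end{equation}
So $D$ and $R$ are functions of $\E y$, $R_0$ and the four averages $\E z$, $\E(zz^\top)$, $\E(zy^\top)$ and $\E\Omega$.

The rest uses one rule.
Let $X(G)$ be scalar, matrix or operator valued.
A finite set $\mathcal A$ of scalar functions \emph{carries} $X$ if $X(G)=\sum_{m\in\mathcal A}m(G)X_m$ with every $X_m$ independent of $G$.
Write $\mathcal{AB}=\{mm':m\in\mathcal A,\ m'\in\mathcal B\}$. By the distributive law,
\begin{equation}\label{eq:rule}
\mathcal A\text{ carries }X\ \text{ and }\ \mathcal B\text{ carries }Y
\quad\Longrightarrow\quad
\mathcal{AB}\text{ carries }XY,
\end{equation}
whether or not $X$ and $Y$ commute.

\subsection{Task features: four averages of a finite dictionary}
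Put $\Gamma(\omega)=\E\,e^{i\omega\cdot G}$ and $\Gamma_y(\omega)=\E\,e^{i\omega\cdot G}y^\top$.

\begin{theorem}[Exact task--risk bridge; Zhang \emph{et al.}]\label{thm:bridge}
Assume (C1)--(C6), an admitted network and a moment-polynomial receiver.
\begin{enumerate}
\item[(a)] There are finite sets $\cM,\cM'$ of monomials in the encoding features such that $z=\sum_{m\in\cM}z_m\,m(G)$ and $\Omega=\sum_{m\in\cM'}\Omega_m\,m(G)$, with coefficients fixed by the circuit and the receiver. Moreover,
\begin{equation}\label{eq:moments}
\begin{aligned}
\E z&=\sum_m z_m\,\E m, &
\E(zz^\top)&=\sum_{m,m'}z_mz_{m'}^\top\,\E(mm'),\\
\E(zy^\top)&=\sum_m z_m\,\E(my^\top), &
\E\Omega&=\sum_m\Omega_m\,\E m.
\end{aligned}
\end{equation}
The task affects $D$ and $R$ only through $\E m$ for $m\in\cM\cup\cM\cM\cup\cM'$, $\E(my^\top)$ for $m\in\cM$, $\E y$ and $R_0$.
\item[(b)] Under gate encoding with zero-mean sources, $V=\sum_{\omega\in\cW}V_\omega e^{i\omega\cdot G}$ with $\cW=\cW^{(2)}$.
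For this set, and for any other finite $\cW\ni0$ on which $V$ has such an expansion, an affine receiver satisfies
$z=\sum_{\omega\in\cW}z_\omega e^{i\omega\cdot G}$ and $\Omega=\sum_{\nu\in\cW+\cW}\Omega_\nu e^{i\nu\cdot G}$, with $z_\omega=HV_\omega$ for $\omega\ne0$. Moreover,
\begin{equation}\label{eq:spectral}
\begin{aligned}
\E z&=\sum_\omega z_\omega\Gamma(\omega), &
\E(zz^\top)&=\sum_{\omega,\omega'}z_\omega z_{\omega'}^\top\Gamma(\omega+\omega'),\\
\E(zy^\top)&=\sum_\omega z_\omega\Gamma_y(\omega), &
\E\Omega&=\sum_\nu\Omega_\nu\Gamma(\nu).
\end{aligned}
\end{equation}
The task affects $D$ and $R$ only through $\Gamma|_{\cW+\cW}$, $\Gamma_y|_{\cW}$, $\E y$ and $R_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:field} below, the output moments are polynomials in the encoding features, and hence so are $z$ and $\Omega$.
Averaging $z$, $zz^\top$, $zy^\top$ and $\Omega$ term by term gives~\eqref{eq:moments}. These are the four averages that enter~\eqref{eq:risk}.

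(b) The expansion of $V$ is Lemma~\ref{lem:field} with $k=2$.
The set $\cM=\{e^{i\omega\cdot G}:\omega\in\cW\}$ carries $1$ and $V$.
It therefore carries $z=h+HV$, and by~\eqref{eq:rule} the set $\cM'=\cM\cM\supseteq\cM$ carries the quadratic $\Omega$.
For these two sets, \eqref{eq:moments} reads~\eqref{eq:spectral}.
\end{proof}

In~\cite{zhang} the standardization is absorbed into the receiver. That form of the identities follows on replacing $z_m$, $\Omega_m$ and $H$ by $Dz_m$, $D\Omega_mD^\top$ and $DH$.

\subsection{Encoding: one dictionary carries the field}
Let $\cD_g$ consist of $1$ and the entries of $\phi_g$ and $\bar\phi_g$, and put $\cD=\cD_K\cdots\cD_1$.
This set contains $1$ and is closed under conjugation. Write $\cD^k$ for the product of $k$ copies of $\cD$.

\begin{lemma}[Field expansion]\label{lem:field}
In an admitted network, let $F$ be a fixed polynomial of degree at most $k$ in the entries of $a_{\rm out}$ and $a_{\rm out}^\dagger$, in any operator order.
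Then $\langle F\rangle$ is a polynomial in the encoding features.
If the sources are drive independent, $\cD^k$ carries $\langle F\rangle$.
Under gate encoding, $\cD^k=\{e^{i\omega\cdot G}:\omega\in\cW^{(k)}\}$.
\end{lemma}

\begin{proof}
Since $\cD_g$ carries $U_g$, \eqref{eq:field} and~\eqref{eq:rule} show that $\cD$ carries $a_{\rm out}$, and thus $a_{\rm out}^\dagger$.
By~\eqref{eq:rule} again, $\cD^k$ carries $F$:
\begin{equation}\label{eq:expansion}
F=\sum_{m\in\cD^k}m(G)\,F_m ,
\end{equation}
where each $F_m$ is a fixed polynomial of degree at most $k$ in the input operators.
The commutation relations put $F_m$ in normal order, so $\langle F_m\rangle$ is a fixed linear combination of products of source moments.
It is therefore a polynomial in the source features, and a constant if there are none.
Under gate encoding, a driven gate has $\cD_g=\{1,e^{\pm i\kappa G_\alpha}\}$ or $\{1,e^{\pm i\kappa'G_\alpha}\}$.
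Each $\cD_g$ occurs $k$ times in $\cD^k$, and adding exponents gives~\eqref{eq:box}.
\end{proof}

This completes the proof of Theorem~\ref{thm:bridge}.

\subsection{Readout: shot noise doubles the degree}
Zhang \emph{et al.}\ also verify the bridge for their concrete receivers, through the identities of Wick and Isserlis. Lemma~\ref{lem:field} does this directly.

Say that a receiver has \emph{degree $k$} if it works as follows.
It gives fixed fractions $f_j>0$ of the shots to finitely many settings.
In setting $j$ it measures a vector $F_j$ of commuting observables, each a fixed polynomial of degree at most $k$ in the output operators.
It returns the sum of the sample means; any fixed linear reconstruction is included in the $F_j$.

Homodyne second moments have degree $2$.
So do heterodyne second moments, since heterodyning is homodyning behind fixed beam splitters with vacuum modes, and adding these to the network leaves $\cD$ unchanged.
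The photon-number features $n_i$ and $n_in_j$ have degree $4$.

\begin{proposition}[Receivers of finite degree]\label{prop:readout}
A receiver of degree $k$ is moment-polynomial.
Under gate encoding it obeys~\eqref{eq:spectral} with $\cW=\cW^{(k)}$, for all sources with finite moments up to order $2k$.
\end{proposition}

\begin{proof}
The shots are independent, so
\[
z=\sum_j\langle F_j\rangle,\qquad
\Omega=\sum_jf_j^{-1}\bigl(\langle F_jF_j^\top\rangle-\langle F_j\rangle\langle F_j\rangle^\top\bigr).
\]
Normal ordering gives the first claim.
The entries of $F_jF_j^\top$ have degree at most $2k$.
By Lemma~\ref{lem:field} and~\eqref{eq:rule}, $\cM=\cD^k$ carries $z$ and $\cM\cM=\cD^{2k}$ carries $\Omega$. Now apply~\eqref{eq:moments}.
\end{proof}

For $k=2$ this is the bridge for homodyne and heterodyne receivers on the set $\cW_\theta=\cW^{(2)}$ of~\cite[Section~3.1]{zhang}.

\begin{remark}[Smaller frequency sets]\label{rem:gauss}
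Gaussian statistics matter only if one wants to shrink $\cW^{(2)}$ to a smaller set on which $V$ can be expanded.
Theorem~\ref{thm:bridge}(b) allows this for affine receivers, and homodyne and heterodyne receivers are affine on zero-mean Gaussian light.
Indeed, at a fixed drive the outcomes $X$ of one setting are centered normal with a covariance $Q$ affine in $V$.
The fourth moment of $t\cdot X$ is then $3(t^\top Qt)^2$, and comparing coefficients in $t$ shows that $\Omega$ is quadratic in $V$.

For other light the shrinking can fail.
Send two single photons onto a beam splitter of angle $\theta$, one in each port~\cite{hom}.
Each input has $\langle x_j^2\rangle=3$, $\langle x_j^4\rangle=15$ and vanishing odd moments, and $V=3I$ for every $\theta$.
Yet the square of the output quadrature $x_1\cos\theta+x_2\sin\theta$ has variance
\[
15(\cos^4\theta+\sin^4\theta)+54\cos^2\theta\sin^2\theta-9=9-3\cos4\theta .
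\]
Proposition~\ref{prop:readout} covers this case, and its extreme noise frequency $4\kappa$ is attained.
\end{remark}

\section{Topology-imposed limits}\label{sec:topology}

Paths played no part above. They are useful for the further question of which monomials can have a nonzero coefficient, and we record the answer of~\cite{zhang} for completeness.

A \emph{path} is a sequence of modes $j_0,\dots,j_K$ such that no entry $(U_g)_{j_gj_{g-1}}$ vanishes identically.
It \emph{passes} gate $g$ if $g$ acts on $j_{g-1}$.
Fix a normally ordered output moment of order $k$, and choose for each of its operators a path ending at that operator's mode.
This $k$-tuple is \emph{source-compatible} if moving each operator to the start of its path gives an input moment that is not identically zero.
Let $d_s(k)$ be the largest degree in $(\psi_s,\bar\psi_s)$ of a normally ordered moment of source $s$ of order at most $k$.

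\begin{proposition}[Path bounds; Zhang \emph{et al.}]\label{prop:paths}
The moment is a linear combination of monomials, each of which has a source-compatible $k$-tuple with the following two properties.
For every gate $g$, the degree of the monomial in $(\phi_g,\bar\phi_g)$ is at most the number of paths that pass $g$.
For every source $s$, its degree in $(\psi_s,\bar\psi_s)$ is at most $d_s(k_s)$, where $k_s$ of the paths start in $s$.
\end{proposition}

Since $d_s(0)=0$ and $d_s(k_s)\le d_s(k)$, this contains parts (a)--(c) of~\cite[Theorem~3]{zhang}.

\section{Discussion and outlook}\label{sec:discussion}

The proof shows why one set of frequencies serves both signal and noise.
The matrix $zz^\top$ multiplies two observables after their expectations are taken, while the shot noise also multiplies them before.
Rule~\eqref{eq:rule} applies in either order, so both land in $\cW+\cW$.

\paragraph{Active gates and thermal loss.}
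Lemma~\ref{lem:field} does not require the gates to preserve normal order, or the loss modes to be empty.
Its proof applies unchanged to gates that act linearly on the column $(a,a^\dagger)$ through a matrix affine in their features.
Theorem~\ref{thm:bridge}(a) therefore also holds with squeezers inside the loops and with thermal environments.

\paragraph{Limits.}
The dictionary can still grow exponentially with the number of driven gates, so the shorter proof gives no faster algorithm.
Threshold clicks on Gaussian light remain outside the theorem, because their probabilities are not polynomials in the moments.

\appendix
\section{Proofs of the supplementary statements}\label{app:proofs}
Both arguments are condensed from~\cite[Appendices A.1 and A.2]{zhang}.

\subsection{Spectral form of the risk}
Let $\sigma_i$ be the eigenvalues of $A$, and let $c_i$ be the rows of $C$ in an orthonormal eigenbasis.
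In this basis, row $i$ of $W$ is $c_i/(\sigma_i+\lambda)$, or zero if $\sigma_i+\lambda=0$.
Then~\eqref{eq:risk} becomes
\[
R=R_0-\frac1q\sum_{i:\ \sigma_i+\lambda>0}\|c_i\|^2\,\frac{\sigma_i+2\lambda}{(\sigma_i+\lambda)^2},
\]
which is the form of the risk in~\cite[Eq.~(4)]{zhang}.

\subsection{Path bounds}
\begin{proof}[Proof of Proposition~\ref{prop:paths}]
Multiplying out~\eqref{eq:field} writes an entry of $a_{\rm out}$ as the sum of $\bigl(\prod_g(U_g)_{j_gj_{g-1}}\bigr)a_{{\rm in},j_0}$ over the paths that end at its mode.
The factor of gate $g$ is affine in $(\phi_g,\bar\phi_g)$ if the path passes $g$, and equals $1$ otherwise.
Insert these sums and their adjoints into the moment.
Each $k$-tuple of paths contributes the product of its factors, conjugated for creation operators, times a normally ordered input moment.
Tuples that are not source-compatible contribute zero.
For the others, the input moment is a product over sources $s$ of moments of order $k_s$, each of degree at most $d_s(k_s)$.
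Every monomial in the contribution of a tuple therefore obeys both bounds for that tuple.
\end{proof}

\end{document}
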